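\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb}

\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\Prf}{\medskip\noindent{\bf Proof: }}
\def\endpf{\hfill$\blacksquare$\bigskip}

\title{Universality of Zero-Sum Cost-Coupled Stochastic Games with\\
Independent Ergodic State Processes and Observed Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study two-player zero-sum games with time-average cost in which each player
controls and observes a finite Markov chain of his own, and only the cost
depends on both players. Under every stationary policy, each chain has a single
recurrent class, which is aperiodic. When the realized costs are hidden, a
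stationary equilibrium is known to exist. We let the players see the realized
costs, and nothing else about each other. We prove that this class then
simulates every finite two-player zero-sum stochastic game with private signals,
rational transition probabilities and observed costs. The simulation preserves
the upper and lower values. It also preserves the finite-horizon values, up to a
change of time scale and a vanishing error. Consequently the class contains a
game with no $\varepsilon$-equilibrium for small $\varepsilon$ and a game whose
finite-horizon values do not converge. Moreover, no algorithm approximates the
value on those games of the class that have one.
\end{abstract}

\section{Introduction}

A stochastic game describes decision makers whose actions affect both their
present costs and the evolution of a state. When the state is only partly
observed and costs are averaged over an infinite horizon, equilibria may fail to
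exist and values may be impossible to compute. Much of the theory is therefore a
search for structures that exclude such behaviour.

One such structure, motivated by wireless networks, was studied by Altman,
Avrachenkov, Bonneau, Debbah, El-Azouzi and Menasche \cite{source}. It has four
features.
\begin{enumerate}
\item Each player controls a Markov chain whose transitions are not affected by
the other players.
\item Each chain is ergodic under every stationary policy.
\item The costs may depend on all the states and actions.
\item A player sees only his own states and actions. He does not even see the
costs that he pays.
\end{enumerate}
They obtain a stationary equilibrium, also under constraints that satisfy a
Slater condition. They explain that the costs are hidden because they would
otherwise carry information about the other players. In applications, however,
one usually sees what one pays: a transmitter can measure its own throughput.
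It is thus natural to ask what independence and ergodicity still provide when
costs are observed.

We show that for two-player zero-sum games they provide no simplification.
Take any finite zero-sum stochastic game with rational transition probabilities
in which the costs are observed. Its state may be jointly controlled, hidden
from both players and absorbing, and its signals may be private. We construct a
game with features 1--3 that simulates it, in which the realized cost is the
only information a player has about his opponent. Both chains are aperiodic
under every stationary policy, so the effect is not due to periodicity.

There are two obstacles. Neither chain can read the other, and under a
stationary policy each chain forgets its past at a geometric rate. We overcome
the first by encoding messages in the return times of one chain. A misreported
message puts the chains out of step, and the injured player can keep them out of
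step forever. We overcome the second by making the other chain pass regularly
through a bottleneck that forces ergodicity. Its memory is then restored by the
opponent, who cannot alter it without being caught.

\medskip
{\bf Related work.}
With hidden costs, the zero-sum case is solved by linear programming in
\cite{arie}. The characterization of equilibria in \cite{SH} also assumes hidden
costs. In \cite{Etesami} realized payoffs are used for learning, but equilibria
are sought among stationary policies.

Some positive results allow the players to monitor each other. The uniform value
exists when a single, fully informed player controls the state \cite{Renault}.
For two independent, privately observed and {\it uncontrolled} chains with public
actions, the limit value exists, and so does the uniform value if the chains are
irreducible and aperiodic \cite{GR}.

The known negative results that we use concern a single hidden chain. They are
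the absence of a value \cite{GRSVZ}, the absence of a limit value
\cite{Ziliotto}, and undecidability \cite{MHC}. For a hidden chain with public
signals, \cite{CLSZ} proves that the uniform value exists under a Doeblin
condition on beliefs, and that a weaker ergodicity condition does not suffice.
For separately controlled and publicly observed states, \cite{LR,Garrec} give
examples without a limit value, but these have infinite action sets. Finite games
with separately controlled public states are the product games of \cite{FSV}.
A by-product of our construction contradicts the existence of exact equilibria
asserted there; see Remark \ref{full}.

Several ingredients of the proof are borrowed. That one walker can shadow or
evade another forever, according to where they start, is the idea of the pursuit
game in \cite[Example 2.7]{LR}. We also use jointly controlled lotteries
\cite{AM}, one-time pads \cite{Shannon}, and secret sharing with detection of
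cheating \cite{TW}. Comparing two games by fabricating the observations of a
deviating player is the simulation method of cryptography.

\section{The model and main result}
\label{model}

We take the model of \cite{source} with two players, opposite costs and no
constraints. A {\bf cost-coupled game} consists of the following, for $i=1,2$.
\begin{itemize}
\item A finite local state space ${\bf X}_i$, and finite action sets
${\bf A}_i(x_i)$.
\item Transition probabilities ${\cal P}^i_{x_ia_iy_i}$. Given the states and
actions, the two chains move independently.
\item A distribution $\beta_i$ of the initial state. The two initial states are
independent.
\item A real cost $c(x_1,x_2,a_1,a_2)$, which player 1 pays to player 2.
\end{itemize}

{\bf Histories, information and policies.}
Let $c^t$ be the cost realized at stage $t$. In a game {\it with observed costs}
the history of player $i$ at stage $t$ is
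\[
(x_i^1,a_i^1,c^1,\ldots,x_i^{t-1},a_i^{t-1},c^{t-1},x_i^t).
\]
A policy maps histories to distributions over the available actions. It is
{\it stationary} if it depends only on the current local state. We shall also let
players make and remember private random draws. By Kuhn's theorem this does not
enlarge what they can achieve.

\medskip
{\bf Costs.}
For a pair of policies $u=(u_1,u_2)$ let
\[
C_T(u)=\frac1T\sum_{t=1}^T E^u c^t,\qquad
\overline C(u)=\limsup_{T\to\infty}C_T(u),\qquad
\underline C(u)=\liminf_{T\to\infty}C_T(u).
\]
We write $\val_T$ for the value of the finite game with cost $C_T$. For either
criterion $\Phi\in\{\overline C,\underline C\}$, the {\it upper value} is
$\inf_{u_1}\sup_{u_2}\Phi$ and the {\it lower value} is
$\sup_{u_2}\inf_{u_1}\Phi$. A superscript will indicate the game. As in
\cite{source}, each player evaluates his own costs by their upper limit, which
gives the following notion.

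\begin{definition}
A pair $u$ is an $\varepsilon$-equilibrium if, for all policies $v_1,v_2$,
\[
\overline C(u)\le\overline C(v_1,u_2)+\varepsilon
\qquad\mbox{and}\qquad
\underline C(u)\ge\underline C(u_1,v_2)-\varepsilon .
\]
\end{definition}

{\bf Assumptions.}
Three assumptions are made in \cite{source}. The Slater condition $\Pi_2$ is
void here, and we drop $\Pi_3$, which hides the costs. We keep the ergodicity
assumption $\Pi_1$ and strengthen it by requiring aperiodicity.
\begin{itemize}
\item \underline{($\Pi_1^+$) Ergodicity:} Under every stationary policy of player
$i$, $i=1,2$, his chain has exactly one recurrent class, and this class is
aperiodic. As in $\Pi_1$, transient states are allowed.
\end{itemize}

{\bf General games.}
A {\it general game} $G$ has a finite state set $S$, an initial state $s^1$,
finite action sets $A_1,A_2$, finite signal sets $Y_1,Y_2$, a cost
$g(s,a_1,a_2)\in[0,1]$ paid by player 1 to player 2, and transition probabilities
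$Q(s',y_1,y_2\mid s,a_1,a_2)$. Player $i$ observes only his own actions and his
signals $y_i$. We say that $G$ has {\it observed costs} if, for each $i$, the
signal $y_i$ determines the cost just paid. The notation for costs and values is
as above. A random initial state and initial signals can be produced by a
preliminary stage of cost zero.

\begin{definition}
\label{sim}
A game $H$ simulates a game $G$ if there are constants $L\ge1$, $K\ge0$, maps
$u_i\mapsto\tilde u_i$ from policies in $G$ to policies in $H$, and maps
$v_i\mapsto\bar v_i$ from policies in $H$ to policies in $G$, such that for all
policies and all $T$, with $n=\lceil T/L\rceil$,
\begin{align}
C^H_T(\tilde u_1,v_2)&\le C^G_n(u_1,\bar v_2)+K/\sqrt T,\label{s1}\\
C^H_T(v_1,\tilde u_2)&\ge C^G_n(\bar v_1,u_2)-K/\sqrt T.\label{s2}
\end{align}
\end{definition}

The maps depend neither on the horizon nor on the opponent's policy. Thus
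whatever a player can guarantee in the long run in one game, he can guarantee in
the other.

\begin{thm}
\label{main}
Let $G$ be a general game with rational transition probabilities and observed
costs. There is a cost-coupled game $H$ with observed costs that satisfies
$\Pi_1^+$ and simulates $G$. In particular,
\[
|\val_T^H-\val^G_{\lceil T/L\rceil}|\le K/\sqrt T ,
\]
and for each of the criteria $\overline C$ and $\underline C$ the two games have
the same upper value and the same lower value. If $g$ is rational, then $H$ has
rational data and can be computed from $G$.
\end{thm}

\begin{corollary}
\label{cor}
Consider the zero-sum cost-coupled games with observed costs that satisfy
$\Pi_1^+$.
\\
(i) One of them has no $\varepsilon$-equilibrium for any $\varepsilon<1/16$.
\\
(ii) For one of them, $\val_T$ does not converge.
\\
(iii) No algorithm, given such a game with rational data, computes
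$\lim_T\val_T$ within $1/4$. This holds even under the promise that the limit
exists and equals the upper and lower values for both criteria.
\end{corollary}

\begin{remark}
{\rm
If the costs are hidden, each of these games has a stationary equilibrium, by
\cite{source}. Adding players with one state and one action extends (i) to any
number of players. The costs of $H$ are not confined to $[0,1]$; the constants
$1/16$ and $1/4$ refer to the scale of $g$.
}
\end{remark}

\section{Proof of main result}

We pass from $G$ to $H$ through two intermediate games $G_1$ and $G_2$. In each
of the three steps $\tilde u_i$ follows a prescribed protocol, and we call it
{\it faithful}. The policy $\bar v_i$ runs $v_i$ on a history that player $i$
fabricates from his actual observations and from private draws.

\bigskip
{\bf Step 1: giving the state to player 1.}
A {\it refereed game} has a finite memory set ${\cal M}$, with a given initial
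distribution. It is played in rounds, each of which counts as one stage in $C_T$.
A round with memory $m$ goes as follows.
\begin{enumerate}
\item Player 1 is told $m$ and a random seed $r_1$. Player 2 is told a random
seed $r_2$. The seeds have fixed distributions on finite sets, and are
independent of each other and of the past.
\item The players make three successive simultaneous moves, from fixed finite
sets. The {\it record} of player 1 consists of $m$, $r_1$ and his moves so far in
the round. That of player 2 consists of $r_2$ and his moves so far in the round.
After each move, each player receives a signal that is a function of the two
records.
\item Let $w_1,w_2$ be the final records. The cost $\gamma(w_1,w_2)$ is told to
both players, and a {\it message} $\mu=\mu(w_2)$ is told to player 1. The next
memory is a function $F(w_1,\mu)$.
\end{enumerate}
The players remember all that they have seen. We also require a memory $m_*$
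that is never left and at which the cost always equals $\min\gamma$.

\begin{proposition}
\label{p1}
The game $G$ of Theorem \ref{main} is simulated by a refereed game $G_1$, with
$L=1$ and $K=0$.
\end{proposition}

\Prf
Let $d$ be a common denominator of the transition probabilities. Choose a
function $\psi(s,a_1,a_2,\rho)$ whose law is $Q(\cdot\mid s,a_1,a_2)$ when $\rho$
is uniform on $\Z_d$. Take a prime $q\ge2|S|$, regard $S$ as a subset of $\Z_q$,
and let
\[
{\cal M}=\{(\kappa,\tau):\kappa\in\Z_q\setminus\{0\},\ \tau\in\Z_q\}
\cup\{m_*,m^*\}.
\]
The memories $m_*$ and $m^*$ are never left, give blank signals, and have costs
$-1$ and $1$ respectively. The memory $(\kappa,\tau)$ represents the state
$s=\tau-\kappa\eta$, where $\eta$ is a key that player 2 remembers. Initially
$\eta=0$, $\tau=s^1$, and $\kappa$ is uniform.

The seeds are $r_1=(\kappa',\rho_1)$ and $r_2=(\eta',\rho_2)$. They are uniform
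on $(\Z_q\setminus\{0\})\times\Z_d$ and $\Z_q\times\Z_d$, and $\eta'$ is the key
for the next round. At memory $(\kappa,\tau)$ the moves are these.
\begin{itemize}
\item {\it First move.} Player 1 chooses $a_1$. Player 2 chooses $a_2$ and
$\hat\eta\in\Z_q$. Put $\hat s=\tau-\kappa\hat\eta$. If $\hat s\in S$, the cost
of the round is $g(\hat s,a_1,a_2)$, and we set
\[
(s',y_1,y_2)=\psi(\hat s,a_1,a_2,\rho_1+\rho_2),\qquad
\theta=(\kappa',\,s'+\kappa'\eta').
\]
Otherwise the cost is $-1$, the $y_i$ are blank, and $\theta=m_*$. Player 1 is
told $(\theta,y_1)$ and player 2 is told $y_2$.
\item {\it Second move.} Player 1 proposes some $\hat\theta\in{\cal M}$. Player 2
is told whether $\hat\theta=\theta$.
\item {\it Third move.} Player 2 accepts or disputes.
\end{itemize}
If he accepts, the message is ``accept'' and the next memory is $\hat\theta$. If
he disputes, the message is $(r_2,a_2,\hat\eta)$, so that $\theta$ is a function
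of $(w_1,\mu)$. The next memory is then $m_*$ if $\hat\theta=\theta$, and $m^*$
otherwise.

The faithful policy $\tilde u_i$ chooses $a_i$ by applying $u_i$ to the past
actions $a_i$ and signals $y_i$ alone (arbitrarily after a blank signal).
Faithful player 1 proposes $\hat\theta=\theta$. Faithful player 2 uses
$\hat\eta=\eta$, and disputes exactly when $\hat\theta\ne\theta$.

{\it Proof of (\ref{s2}).}
Let player 2 be faithful, and consider a round before which no false proposal
was made. Then $\hat s=s$. Given the past, $r_1$, $a_1$ and $a_2$, the pair
$(\eta',\rho_1+\rho_2)$ is uniform. So $(s',y_1,y_2)$ has law
$Q(\cdot\mid s,a_1,a_2)$, and $s'+\kappa'\eta'$ is uniform and independent of it.
The cost is determined by $y_1$.

In $G$, player 1 can therefore fabricate his observations in $G_1$, with the
correct joint law, by drawing the initial $\kappa$, his seeds and the second
coordinate of each $\theta$. Let $\bar v_1$ run $v_1$ on these observations until
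its first false proposal, and play arbitrarily afterwards. Under this coupling
the costs agree up to and including the round of that proposal. Afterwards the
memory is $m^*$ and the cost in $G_1$ is $1\ge g$.

{\it Proof of (\ref{s1}).}
Let player 1 be faithful. Say that player 2 {\it forges} if $\hat\eta\ne\eta$.
Until he forges or disputes, the states and signals evolve as in $G$, because
$\rho_1+\rho_2$ is uniform given the past, $r_2$ and the first moves. He sees
only his seeds, his signals $y_2$, the costs (which $y_2$ determines), and the
confirmation that $\hat\theta=\theta$. Let $\bar v_2$ draw the seeds and run
$v_2$ until it first forges or disputes, and play arbitrarily afterwards.

If a dispute comes first, the costs agree through that round, and all later
costs in $G_1$ are $-1$. Suppose that a forgery comes first. Up to that moment,
neither the play of $G$ nor the observations of player 2 depend on the current
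$\kappa$. Given these and $\hat\eta$, the element
$\hat s=s+\kappa(\eta-\hat\eta)$ is thus uniform on $\Z_q\setminus\{s\}$. It lies
outside $S$ with probability at least $1/2$. In that case
$\hat\theta=\theta=m_*$, and the cost is $-1$ in this and every later round,
whether or not player 2 disputes. In the other case all costs are at most $1$.
So the conditional expected cost of each round from the forgery on is at most
$0\le g$.
\endpf

{\bf Step 2: two independent ergodic chains.}
A {\it cost-coupled game with signals} is defined as in Section \ref{model},
except that after each stage player $i$ is told a function $\sigma_i$ of the
states and actions of that stage, and $\sigma_i$ includes the cost. Given a
refereed game $G_1$, we construct such a game $G_2$.

\medskip
{\it Edges.}
Number the pairs $(w_1,\xi)$ from $1$ to $B$, where $w_1$ is a final record of
player 1 and $\xi\in\{0,1\}$. An {\it edge} is a two-element subset of
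$\Z_{2B+1}$. Each edge can be written uniquely as $\{\ell,\ell+b\}$ with
$1\le b\le B$, and we call $b$ its {\it colour}. For an edge $e$ and $h\in\Z_B$,
we say that $(e,h)$ {\it encodes} the pair $(w_1,\xi)$ whose number is congruent
modulo $B$ to the colour of $e$ minus $h$.

\medskip
{\it Lengths.}
A {\it label} is a triple $j=(\mu,f,\zeta)$ consisting of a message, an edge and
a bit. We choose an integer $D\ge2$, put $L=10D$, and assign a prime $p_j$ to
each label so that:
\begin{itemize}
\item[(a)] $p_j\in(L-D,L)$ if $\zeta=0$, and $p_j\in(L,L+D)$ if $\zeta=1$;
\item[(b)] $|p_j-p_{j'}|>2$ whenever $j\ne j'$;
\item[(c)] any three consecutive integers contain $p_j-p_{j'}$ for at most one
ordered pair with $j\ne j'$.
\end{itemize}
This can be done greedily. To preserve (b) and (c), it suffices that a new prime
$p$ satisfy $|p-p'-p''+p'''|>2$ and $|2p-p'-p''|>2$ for all primes $p',p'',p'''$
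already chosen, not necessarily distinct. With $J$ labels, this excludes at most
$10J^3$ integers. By the prime number theorem, each interval in (a) contains more
primes than that when $D$ is large.

\medskip
Each chain runs in {\it cycles}, whose stages are called positions
$1,2,\ldots$ A cycle ends with a {\it count-down}: a counter decreases by one at
each stage, and a new cycle starts at the stage after the counter shows $1$.
Both chains start a cycle at stage 1, player 1 with the initial memory of $G_1$.
Where no choice is mentioned there is a single action.

\medskip
{\it The chain of player 2.}
\begin{itemize}
\item A fresh seed $r_2$ is drawn on entering position 1. At positions 1--3 he
makes the three moves of $G_1$. The state is the position and the current record.
\item At positions 4--6 the state is the position and $\mu=\mu(w_2)$. At
position 6 he chooses an edge $f$, his {\it copy}. Then $\zeta$ is drawn, with
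the probabilities for which $p_{(\mu,f,\zeta)}$ has mean $L$. By (a), both
probabilities are positive and rational.
\item At position 7 the state is the label $j=(\mu,f,\zeta)$.
\item A count-down of $p_j-7$ stages follows, in which the state is the counter
alone.
\end{itemize}
His cycle has length $p_j$.

\medskip
{\it The chain of player 1.}
\begin{itemize}
\item He enters position 1 with a memory $m$ and a fresh seed $r_1$. At positions
1--3 he makes the three moves of $G_1$. The state is the position and the current
record.
\item On leaving position 3, a bit $\xi$ and an edge $e$ are drawn uniformly and
independently. Let $h$ be the unique element of $\Z_B$ for which $(e,h)$ encodes
$(w_1,\xi)$. At positions 4--8 the state is the position and $(e,h,\xi)$. At
position 8 he chooses an endpoint $z\in e$.
\item If $\xi=0$, the chain moves directly to the {\it bottleneck state} $[z,h]$.
If $\xi=1$, it gets there through one intermediate state. The bottleneck state
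contains only $z$ and $h$.
\item At $[z,h]$ he chooses a label $\hat\jmath=(\hat\mu,\hat f,\hat\zeta)$, his
{\it echo}, and a bit $\xi'$. If $z\in\hat f$, let $(\hat w_1,\hat\xi)$ be the
pair encoded by $(\hat f,h)$, and put $m'=F(\hat w_1,\hat\mu)$. If
$z\notin\hat f$, put $\hat\xi=\xi'$ and $m'=m_*$.
\item A count-down of $p_{\hat\jmath}-9-\hat\xi$ stages follows, in which the
state is the counter and $m'$. The next cycle has memory $m'$.
\end{itemize}
The bottleneck is at position $9+\xi$, so his cycle has length
\begin{equation}
\label{len}
p_{\hat\jmath}+\xi-\hat\xi .
\end{equation}
The transitions of each chain depend only on its own state and action. Since
$z\in e$, we have the following fact, which we shall use several times:
\begin{equation}
\label{forced}
\mbox{if $\hat f=e$, then $\hat w_1=w_1$ and $\hat\xi=\xi$.}
\end{equation}

{\it Costs and signals.}
The cost is zero unless player 2 is at position 3. It then equals
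$L\gamma(w_1,w_2)$ if player 1 is also at position 3, and $L\max\gamma$
otherwise. Besides the cost, the signals after a stage are the following.
\begin{itemize}
\item If the players are at the same position 1, 2 or 3, they receive the
corresponding signals of $G_1$.
\item If player 2 is at position 7, player 1 is told $j$.
\item If player 1 is at position 4, player 2 is told $e$.
\item If the counter of player 1 shows $2D+2$, player 2 is told so.
\end{itemize}
Every count-down of player 1 has length at least $9D-10\ge2D+2$. Hence at stage
$t$ player 2 knows all the stages up to $t+2D+1$ at which player 1 starts a
cycle.

\begin{proposition}
\label{p2}
(i) The game $G_2$ satisfies $\Pi_1^+$.
\\
(ii) Suppose that player 2 starts a cycle at a stage at which player 1 does not.
Then player 2 can ensure that they never again start a cycle at the same stage.
\\
(iii) The game $G_2$ simulates $G_1$.
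\end{proposition}

\Prf
(i) Fix a stationary policy of player 2. The state in which his counter shows $1$
is reached from every state, so there is one recurrent class. Starting from that
state, some pair $(\mu,f)$ occurs with positive probability. The return time then
takes both values $p_{(\mu,f,0)}$ and $p_{(\mu,f,1)}$ with positive probability.
These are distinct primes, so the class is aperiodic.

Now fix a stationary policy of player 1. For a state $x$ at position 3 and
$\xi\in\{0,1\}$, let $Z(x,\xi)$ be the set of $z$ such that $[z,0]$ is reached
from $x$ in exactly $6+\xi$ steps with positive probability. Take an action that
is used at $x$. It determines $w_1$; let $b$ be the number of $(w_1,\xi)$. Each
edge $\{\ell,\ell+b\}$ is drawn together with $\xi$ with positive probability,
and gives $h=0$. One of its endpoints is then chosen. So $Z(x,\xi)$ meets every
edge of colour $b$, that is,
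\[
Z(x,\xi)\cup\bigl(Z(x,\xi)-b\bigr)=\Z_{2B+1}.
\]
Thus $|Z(x,\xi)|\ge B+1$, and any two of these sets intersect. Every recurrent
class contains a state at position 3, so any two recurrent classes share a
bottleneck state and coincide. Take $x$ recurrent and
$z\in Z(x,0)\cap Z(x,1)$. There are paths of lengths $6$ and $7$ from $x$ to
$[z,0]$, so the class is aperiodic.

\medskip
(ii) Let $t$ be the stage in question. By induction, it suffices to choose the
copy $f$ in this cycle so that player 1 does not start a cycle at $t+p_j$. The
moves at positions 1--3 are arbitrary.

If player 1 did start a cycle at $t+p_j$, then by (\ref{len}) his preceding
cycle would start at a stage $s$ with
\begin{equation}
\label{meet}
p_j-p_{\hat\jmath}=s-t+\xi-\hat\xi ,
\end{equation}
where $\hat\jmath,\xi,\hat\xi$ belong to that cycle. By (a), $|s-t|\le2D+1$. His
cycles are longer than $4D+2$, so at most one of them starts in this window, and
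player 2 knows at stage $t$ whether and when it does. If none does, any $f$ will
do. Otherwise $s\ne t$, and there are two cases.

Suppose that $|s-t|\ge2$. The right side of (\ref{meet}) is nonzero and belongs
to $\{s-t-1,s-t,s-t+1\}$. By (c), at most one label $j$ can satisfy (\ref{meet}),
whatever player 1 and chance do. Player 2 chooses an edge $f$ that does not
appear in that label.

Suppose that $|s-t|=1$. Player 1 is at position 4 at stage $s+3\le t+4$, while
player 2 chooses $f$ at stage $t+5$. So player 2 knows $e$, and he takes $f=e$.
If $\hat\jmath=j$, then $\hat\xi=\xi$ by (\ref{forced}), and (\ref{meet}) reads
$0=\pm1$. If $\hat\jmath\ne j$, then (\ref{meet}) contradicts (b).

\medskip
(iii) Write $L\gamma_n$ for the cost paid during the $n$th cycle of player 2. We
first compare $\gamma_n$ with the cost of round $n$ of $G_1$.

At positions 1--3, the faithful policy $\tilde u_i$ applies $u_i$ to the part of
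the history that corresponds to $G_1$ (arbitrarily, if this is not a history of
$G_1$). Player 1 reads $\mu$ from the label $j$. The rest of the protocol is as
follows.
\begin{itemize}
\item Faithful player 1 chooses, by a fixed rule, an endpoint $z\in e$ that lies
outside $f$ whenever $f\ne e$. He then plays $\hat\jmath=j$ and $\xi'=\xi$.
\item Faithful player 2 takes $f=e$ as long as all cycles have started together.
From the first of his cycles for which this fails, he plays as in (ii).
\end{itemize}

Let player 1 be faithful, and consider a cycle that the players start together.
If $f=e$, then (\ref{forced}) gives $m'=F(w_1,\mu)$, as in $G_1$. If $f\ne e$,
then $z\notin f$ and $m'=m_*$. In both cases $\hat\xi=\xi$, so by (\ref{len}) the
next cycles also start together. The same two cases show that the memory $m_*$ is
never left.

Up to his first false copy, player 2 sees only the following beyond his
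observations in $G_1$: the edges $e$, which are uniform and independent of the
past; his own bits $\zeta$; and timing signals that his own labels determine. None
of these affects the moves of player 1 at positions 1--3. Let $\bar v_2$ draw $e$
and $\zeta$ privately and run $v_2$ until its first false copy, and play
arbitrarily afterwards. Under this coupling $\gamma_n$ equals the cost in $G_1$
through the round of that copy, and equals $\min\gamma$ afterwards. Hence
$E\gamma_n$ is at most the expected cost of round $n$ under $(u_1,\bar v_2)$.

Now let player 2 be faithful, and consider a cycle that the players start
together. If $\hat\jmath=j$, then by (\ref{forced}) the memory is updated as in
$G_1$ and the next cycles start together. If $\hat\jmath\ne j$, the two cycle
lengths differ, by (\ref{len}) and (b). They differ by at most $2D+1$, which is
less than the length of any cycle. So player 2 starts his next cycle alone. By
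(ii), all later $\gamma_n$ equal $\max\gamma$.

Up to his first false echo, player 1 can fabricate his observations from those of
$G_1$ by drawing $\xi$, $e$ and $\zeta$, since $j=(\mu,e,\zeta)$. Let $\bar v_1$
do so and run $v_1$ until its first false echo, and play arbitrarily afterwards.
Then $E\gamma_n$ is at least the expected cost of round $n$ under
$(\bar v_1,u_2)$.

It remains to convert cycles into stages. Let $T_n$ be the total length of the
first $n$ cycles of player 2. Under any policies, $T_n-nL$ is a martingale with
increments bounded by $D$. For $n=\lceil T/L\rceil$ this gives
$E|T_n-T|\le D\sqrt n+L$. The total cost of the first $T_n$ stages is
$L(\gamma_1+\cdots+\gamma_n)$. Therefore
\[
\Bigl|\,T\,C^{G_2}_T-L\sum_{k=1}^nE\gamma_k\Bigr|
\le L\max|\gamma|\,(D\sqrt n+L).
\]
Since $|nL-T|<L$, the cost $C^{G_2}_T$ differs from
$\frac1n\sum_{k\le n}E\gamma_k$ by at most $K/\sqrt T$, with $K$ independent of
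the policies and of $T$. This proves (\ref{s1}) and (\ref{s2}).
\endpf

{\bf Step 3: sending the signals through the cost.}
Both players see the same cost, so the private signals have to be encrypted. The
term that carries them must also have mean zero, even if one player tries to bias
it.

\begin{proposition}
\label{p3}
A cost-coupled game with signals that satisfies $\Pi_1^+$ is simulated, with
$L=1$ and $K=0$, by a cost-coupled game with observed costs that satisfies
$\Pi_1^+$.
\end{proposition}

\Prf
Regard the signals $\sigma_i$ as elements of $\Z_M$, with $M$ odd. For
$y\in\Z_M$ let $\langle y\rangle$ be its representative of absolute value less
than $M/2$, and put
\[
\varphi(\pi_1,\pi_2)=M\langle\pi_1+\pi_2\rangle+\langle\pi_1-\pi_2\rangle .
\]
This integer-valued function is one-to-one on $\Z_M^2$. Its sum over either
variable, with the other fixed, is zero.

Append to the local state of player $i$ a component $k_i\in\Z_M$, drawn uniformly
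and afresh at each stage. A stationary policy in the enlarged chain acts on the
old component as a stationary policy, namely its average over $k_i$. So the law
of the enlarged state converges to a limit that does not depend on the initial
state. For a finite chain this is equivalent to having one recurrent class which
is aperiodic. Thus $\Pi_1^+$ is preserved.

Fix an integer $\Lambda>2\max|c|$ and define the new cost
\[
c'=c+\Lambda\varphi(\pi_1,\pi_2),\qquad \pi_i=\sigma_i+k_i .
\]
Observing $c'$ is equivalent to observing $(c,\pi_1,\pi_2)$. The faithful policy
$\tilde u_i$ recovers $\sigma_i=\pi_i-k_i$ and follows $u_i$. It makes no other
use of $k_i$, $\pi_1$ or $\pi_2$.

Suppose that player 1 is faithful. At each stage, $\pi_1$ is uniform and
independent of the past, of the old components of the states, of the actions and
of $k_2$. Hence $E\varphi(\pi_1,\pi_2)=0$ and $Ec'=Ec$. Moreover, player 2 can
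fabricate $c'$ from $\sigma_2$, which includes $c$, by drawing $k_2$ and $\pi_1$
himself. This defines $\bar v_2$ and gives (\ref{s1}) with equality. The proof of
(\ref{s2}) is symmetric.
\endpf

\noindent
{\bf Proof of Theorem \ref{main}:}
Apply Propositions \ref{p1}, \ref{p2} and \ref{p3} in turn, and compose the maps
between policies. The resulting game $H$ satisfies $\Pi_1^+$ and simulates $G$.
All three constructions are effective, and they produce rational data when $g$ is
rational.

Taking $u_1$ in (\ref{s1}) and $u_2$ in (\ref{s2}) optimal in the $n$-stage game
gives the bound on $\val_T^H$. For $\Phi\in\{\overline C,\underline C\}$, letting
$T\to\infty$ gives
\begin{equation}
\label{lim}
\Phi^H(\tilde u_1,v_2)\le\Phi^G(u_1,\bar v_2),\qquad
\Phi^H(v_1,\tilde u_2)\ge\Phi^G(\bar v_1,u_2).
\end{equation}
The first inequality shows that $\sup\Phi^H(\tilde u_1,\cdot)\le
\sup\Phi^G(u_1,\cdot)$, and the second that $\sup\Phi^H(v_1,\cdot)\ge
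\sup\Phi^G(\bar v_1,\cdot)$. So the upper values agree. The argument for the
lower values is symmetric.
\endpf

\noindent
{\bf Proof of Corollary \ref{cor}:}
(i) Let $v$ be an $\varepsilon$-equilibrium of a game $H$ that simulates $G$. For
all $u_1,u_2$,
\[
\underline C^H(v_1,\tilde u_2)\le\underline C^H(v)+\varepsilon
\le\overline C^H(v)+\varepsilon\le\overline C^H(\tilde u_1,v_2)+2\varepsilon .
\]
By (\ref{lim}),
\begin{equation}
\label{gap}
\sup_{u_2}\underline C^G(\bar v_1,u_2)\le
\inf_{u_1}\overline C^G(u_1,\bar v_2)+2\varepsilon .
\end{equation}

We take for $G$ a timing game of the kind used in \cite{GRSVZ}. It has two states
$s_0,s_1$ of cost $1/2$, and absorbing states of costs $0$, $1/4$ and $1$. It
starts at $s_0$, and the only signal is the cost. Player 1 may wait or switch,
and player 2 may wait or stop. Stopping leads to absorption with cost $1/4$ from
$s_0$, and with cost $1$ from $s_1$. If player 1 switches at $s_0$ while player 2
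waits, the game is absorbed with cost $0$ or moves to $s_1$, with probability
$1/2$ each. In all other cases the state is unchanged.

Nothing is learned before absorption. So the policies amount to independent
random times $t_1,t_2\in\{1,2,\ldots,\infty\}$ of the first switch and the first
stop. The average costs converge. Given these times, their expected limit is
$1/2$ if $t_1<t_2<\infty$ or $t_1=t_2=\infty$, and $1/4$ otherwise.

Against any law of $t_2$, switching at a late fixed stage gives a cost
arbitrarily close to $1/4$. Now fix the law of $t_1$ and let
$\alpha=P(t_1<\infty)$. Never stopping gives $\alpha/4+(1-\alpha)/2$, and
stopping at a late fixed stage gives a cost arbitrarily close to
$\alpha/2+(1-\alpha)/4$. One of these numbers is at least $3/8$. Hence
(\ref{gap}) requires $3/8\le1/4+2\varepsilon$, that is, $\varepsilon\ge1/16$.

\medskip
(ii) Ziliotto \cite[Theorem 2.5]{Ziliotto} gives a finite game with public
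actions and signals, rational transition probabilities and payoffs in $\{0,1\}$,
whose discounted values at a given initial state do not converge as the discount
rate vanishes. From that state the players can deduce the payoffs, so we may add
the payoff to the signal without changing these values. For such games, uniform
convergence of $\val_n$ over initial distributions implies convergence of the
discounted values \cite{Tauber}. The functions $\val_n$ are Lipschitz in the
initial distribution, with a common constant. So there is a rational initial
distribution at which $\val_n$ does not converge. Generate it by a preliminary
stage and apply Theorem \ref{main}.

\medskip
(iii) Consider probabilistic finite automata with rational transition
probabilities, for which either some word is accepted with probability greater
than $4/5$, or every word is accepted with probability at most $1/5$. It is
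undecidable which case holds \cite{MHC}. Given such an automaton, let player 2
feed it letters at cost zero, or stop. Stopping leads to absorption with cost $1$
from an accepting state and with cost $0$ from any other state. Player 1 has one
action, and the only signal is the cost. In this game $\lim\val_n$ and the upper
and lower values all equal the supremum of the acceptance probabilities. By
Theorem \ref{main}, the same is true of a game $H$ that can be computed from the
automaton. An approximation within $1/4$ would decide which case holds.
\endpf

\begin{remark}
\label{full}
{\rm
(i) Step 2 needs no secrecy if $G_1$ has none. A stochastic game with public
states and actions and deterministic transitions is a refereed game: the memory
is the state, the first moves are the actions, $\mu=a_2$, and $m_*$ is added as
an unreachable state. For such a game, Proposition \ref{p2} remains true when all
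states and actions of $G_2$ are public. Indeed, parts (i) and (ii) are unchanged.
In (iii), whatever a player sees of a faithful opponent before the first false
copy or echo is determined by the play of $G_1$, by his own choices, and by the
draws $\xi,e,\zeta$. The policy $\bar v_i$ can make these draws itself.

Apply this to the Big Match, with player 1 as the player who can cause
absorption. For every $\delta>0$ he can guarantee $\overline C\le1/2+\delta$, but
each of his policies has a reply with $\underline C>1/2$ \cite{BF}. By
(\ref{gap}), $G_2$ has no $0$-equilibrium, and by (\ref{lim}) player 1 has no
optimal policy in it. Yet $G_2$ is a finite zero-sum product game satisfying
$\Pi_1^+$. This contradicts the assertions in \cite{FSV} that aperiodic product
games have $0$-equilibria and, when zero-sum, stationary optimal policies.
\\
(ii) Theorem \ref{main} is restricted to zero-sum games. The construction gives
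the players common random signals. These are harmless when their interests are
opposed, but could create new equilibria otherwise. Our chains also have
transient states under some stationary policies, as $\Pi_1$ permits. We do not
know whether the theorem holds when every stationary policy is required to make
all states recurrent.
}
\end{remark}

\end{document}
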